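# Multi-Resource Allocation with Log-Concave Success Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly divides $D$ resources among $K$ tasks and sees which tasks succeed. We let each success probability be an unknown monotone log-concave function of the resources received, with bounded returns to scale. This class contains clipped linear curves, complementary resources and S-shaped responses, so the objective need be neither concave nor smooth. We determine the minimax regret over $n$ rounds up to logarithmic factors. For fixed curves its order is $n^{(m+2)/(m+4)}$, where $m=\min\{D,K-1\}$. In particular, it is $n^{3/5}$ for one resource and any number of tasks, and also for two tasks and any number of resources. The rate is attained in polynomial time for every fixed $m$. For adversarial curves the order is $Kn^{(D+2)/(D+4)}$, even with two tasks.

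## 1 Introduction

Turgot observed in the eighteenth century that a little labour on a field yields almost nothing, that further labour pays handsomely, and that returns diminish only later. Many tasks behave like this. They make allocation difficult because it may be better to abandon a task than to give it a fair share.

Lattimore, Crammer and Szepesvári [2015] introduced a model in which the response of each task must be learned. In every round the learner divides $D$ resources among $K$ tasks. A task that receives the bundle $x$ succeeds with probability $\min\{1,\langle x,\nu_k\rangle\}$, and all outcomes are observed. They proved regret of order $\sqrt n$, up to logarithms, and closed by asking about non-parametric models, adversarial environments and Thompson sampling.

Their example of a shared server suggests which non-parametric model to study. A job succeeds if its random demand for memory, processing and bandwidth fits inside its allocation. The success probability is then a multivariate distribution function. Such a function is rarely concave, but it is *log-concave* whenever the demand has a log-concave density [Prékopa, 1973]. The clipped linear curves are log-concave too.

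Our contribution is to find the minimax regret exponent for log-concave curves with bounded returns to scale, in both the stochastic and the adversarial setting. The stochastic exponent is governed by the smaller of $D$ and $K-1$, while the adversarial exponent is governed by $D$ alone. Hence the two settings are polynomially separated whenever $K\le D$.

Previous work mostly assumes a parametric or concave response. The clipped linear model with one resource was studied by Lattimore et al. [2014] and Dagan and Crammer [2018]. Threshold and censored variants appear in Verma et al. [2019], Bachoc et al. [2025] and Montanari et al. [2026]. Fontaine et al. [2020] treat concave returns with gradient feedback, and bandit convex optimisation gives $\sqrt n$ regret for all concave curves [Agarwal et al., 2013, Bakhtiari et al., 2026]. Without concavity, the available approach is discretisation [Zuo and Joe-Wong, 2021]. It leads to the Lipschitz bandit exponent $(D+1)/(D+2)$ [Kleinberg et al., 2008], which we improve for every $D$ and $K$. The exponent $(D+2)/(D+4)$ is familiar from bandits with a twice differentiable reward [Liu et al., 2021]. The local polynomial fits used there do not apply to curves with kinks in unknown places.

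There are two obstacles. First, a task can be tested cheaply only at bundles that extend to a nearly optimal allocation, and these may form an irregular set. We prove a packing lemma for concave functions that holds on arbitrary sets of points, and use it to analyse both Thompson sampling and an elimination algorithm. Second, when $K\le D$ it is too expensive to learn the curves in this way. We then replace the objective by a $(K-1)$-parameter family of convex problems, each of which can be solved at low cost in regret.

## 2 Preliminaries

Inequalities, products $x\odot y$, quotients and minima $x\wedge y$ of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Let $K\ge2$ and $D,L\ge1$ be integers. The class $\mathcal F_L$ consists of the functions $F:[0,1]^D\to[0,1]$ such that, for all $x,y$ and $\lambda\in(0,1)$:

1. $F$ is non-decreasing in each coordinate;
2. $F(\lambda x+(1-\lambda)y)\ge F(x)^\lambda F(y)^{1-\lambda}$;
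3. $F(\lambda x)\ge\lambda^LF(x)$.

We extend $F$ to $[0,\infty)^D$ by $F(x)=F(x\wedge\mathbf 1)$, which preserves all three properties.

Every non-decreasing concave curve is in $\mathcal F_1$. This includes $\min\{1,\langle x,\nu\rangle\}$ and $\min\{1,\min_d\nu_dx_d\}$, with no bound on $\nu\ge0$. If $g\ge0$ is non-decreasing and concave, then $\mathcal F_L$ also contains the Hill curve $g^L/(1+g^L)$, the Weibull curve $1-e^{-g^L}$, and the logistic curve $1/(1+e^{b-g})$ for $0\le b\le L-1$. A product of curves from $\mathcal F_L$ and $\mathcal F_{L'}$ is in $\mathcal F_{L+L'}$.

Some condition like the third is necessary. Take $D=1$ and the curves $\mathbb 1\{x\ge\nu\}$ and $\mathbb 1\{x\ge1-\nu\}$, with $\nu$ uniform on $[0,1]$. A learner that has seen finitely many bits hits $\nu$ with probability zero, so its regret is linear.

In round $t$ the learner chooses $M_t$ from
$$\mathcal M=\Big\{M\in[0,1]^{D\times K}:\sum_kM_{dk}\le1\text{ for all }d\Big\}.$$
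It observes independent outcomes $Y_{tk}\sim\mathrm{Bernoulli}(F_{tk}(M_{tk}))$, where $M_{tk}$ is the $k$th column of $M_t$. The regret is
$$R_n=\sup_{M\in\mathcal M}\sum_{t=1}^n\sum_{k=1}^KF_{tk}(M_k)-\mathbb E\sum_{t=1}^n\sum_{k=1}^KF_{tk}(M_{tk}).$$
In the *adversarial* setting the curves $F_{tk}\in\mathcal F_L$ are arbitrary and chosen in advance. In the *stochastic* setting $F_{tk}=F_k$ for all $t$. The learner knows $n,K,D,L$, and the minimax regrets are denoted by $R_n^{\rm adv}$ and $R_n^{\rm sto}$.

**Main Results**

Let $\Lambda=\log(eKDLn)$. We write $\mathrm{poly}$ for any factor bounded by $C(KDL\Lambda)^C$ with $C$ universal.

**Theorem 1.** *Let $m=\min\{D,K-1\}$. Then*
$$\frac{10^{-5}}m\,n^{\frac{m+2}{m+4}}\le R_n^{\rm sto}\le\mathrm{poly}\cdot n^{\frac{m+2}{m+4}}.$$
*The upper bound is attained using $(KDLn)^{O(m)}$ arithmetic operations.*

**Theorem 2.** *For all $K\ge2$,*
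$$\frac{10^{-5}}D\,Kn^{\frac{D+2}{D+4}}\le R_n^{\rm adv}\le450(LD\Lambda)^2\,Kn^{\frac{D+2}{D+4}}.$$

**Discretisation**

Let $\xi=1/(KLn)$, and let $\mathcal G$ be the set of points in $(0,1]^D$ whose coordinates are multiples of $\xi$. Let $\mathcal M^\circ$ be the set of allocations in $\mathcal M$ with all columns in $\mathcal G$. Given $M\in\mathcal M$, put
$$M'_{dk}=\xi\big(\lfloor(1-K\xi)M_{dk}/\xi\rfloor+1\big).$$
Then $M'\in\mathcal M^\circ$ and $M'\ge(1-\frac1{Ln})M$, so $F(M'_k)\ge F(M_k)-1/n$ for every $F\in\mathcal F_L$. Competing with $\mathcal M^\circ$ therefore changes the regret by at most $K$.

## 3 A Packing Lemma

A *box* is a set $\{o\odot(\mathbf 1+u/L):u\in[0,1]^D\}$ with $o>0$. The grid $\mathcal G$ is covered by at most $(3L\Lambda)^D$ boxes. Call $h:[0,1]^D\to\mathbb R$ *admissible* if at every point it has a supergradient in $[-2,1]^D$. Averages of admissible functions are admissible.

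**Lemma 3.** *For every box and every $F\in\mathcal F_L$, the function $h(u)=F(o\odot(\mathbf 1+u/L))-\|u\|^2$ is admissible.*

*Proof.* If $F$ vanishes at a strictly positive point, then it vanishes everywhere and the claim is clear. Otherwise $\log F$ has a supergradient $g$ at $x=o\odot(\mathbf 1+u/L)$. Monotonicity gives $g\ge0$, and the third property with $\lambda\to1$ gives $\langle g,x\rangle\le L$. Hence $g'=g\odot o/L$ is non-negative and $\|g'\|_1\le1$.

Write $f=h+\|\cdot\|^2$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$f(v)\le f(u)e^{\langle g',v-u\rangle}\le f(u)+\langle f(u)g',v-u\rangle+\|v-u\|^2.$$
So $f(u)g'-2u\in[-2,1]^D$ is a supergradient of $h$ at $u$. ∎

The next lemma bounds the number of points at which a concave function can be moved while staying almost fixed at all the others. This is a scale-sensitive form of the star number of Hanneke and Yang [2015]. For $\varepsilon\in(0,1]$ define
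$$\kappa=\frac{\varepsilon}{4(D+1)},\qquad N_\varepsilon=\Big(\frac{5D}{\sqrt\varepsilon}\Big)^D.$$

**Lemma 4.** *Let $u_1,\dots,u_N\in[0,1]^D$ and $y_1,\dots,y_N\in\mathbb R$. Let $h_1,\dots,h_N$ be admissible, with $|h_i(u_j)-y_j|\le\kappa$ whenever $i\ne j$. Suppose that either $h_i(u_i)\ge y_i+\varepsilon$ for all $i$, or $h_i(u_i)\le y_i-\varepsilon$ for all $i$. Then $N\le N_\varepsilon$.*

*Proof.* Assume $N\ge2$. We will find $g_1,\dots,g_N\in[-2,1]^D$ with
$$\langle g_j-g_i,u_i-u_j\rangle\ge\frac\varepsilon{D+1}\qquad(i\ne j).\tag{1}$$

In the second case let $g_i$ be a supergradient of $h_i$ at $u_i$. Then $y_j-\kappa\le y_i-\varepsilon+\langle g_i,u_j-u_i\rangle$. Adding the same inequality with $i$ and $j$ exchanged gives (1).

In the first case define
$$s_{ji}(g)=y_j+\langle g,u_i-u_j\rangle+2\kappa-y_i,\qquad P_j=\{g\in[-2,1]^D:s_{jl}(g)\ge0\text{ for all }l\}.$$
For $i\ne j$, let $g\in[-2,1]^D$ be a supergradient of $h_i$ at $u_j$. Since $h_i(u_l)\ge y_l-\kappa$ for every $l$, we have $g\in P_j$. Also $s_{ji}(g)\ge\varepsilon$.

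We need one slope that works for all $i$ at once. Let $g_j$ be the centroid of $P_j$ in its affine hull. The Minkowski–Radon inequality states that a compact convex set of dimension at most $D$, with centroid $c$, contains $c-(g-c)/D$ whenever it contains $g$. Since $s_{ji}$ is affine and non-negative on $P_j$, it follows that $s_{ji}(g_j)\ge\varepsilon/(D+1)$ for every $i\ne j$. Adding the bounds on $s_{ji}(g_j)$ and $s_{ij}(g_i)$ gives (1).

Finally we use a device of Minty [1962] and Dudley [1974]. Put $z_i=u_i-g_i\in[-1,3]^D$. By (1) and the inequality $\|a+b\|^2\ge4\langle a,b\rangle$, we have $\|z_i-z_j\|^2\ge4\varepsilon/(D+1)$. Thus $\|z_i-z_j\|_\infty>\sqrt\varepsilon/D$, and $N\le\lceil4D/\sqrt\varepsilon\rceil^D\le N_\varepsilon$. ∎

Set $H=15LD\Lambda$. The number of boxes times $N_\varepsilon$ is at most $(H/\sqrt\varepsilon)^D$.

## 4 Regret in the Adversarial Case

We use the information-theoretic method of Russo and Van Roy [2016] together with minimax duality, as in Bubeck et al. [2015]. Bakhtiari et al. [2025] give related combinatorial arguments for Thompson sampling with convex losses. Here the information is counted separately for each task.

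*Proof of the upper bound in Theorem 2.* There are finitely many deterministic policies with actions in $\mathcal M^\circ$. By the minimax theorem, it suffices to bound the Bayesian regret against $\mathcal M^\circ$ for every finitely supported prior on $(F_{tk})$. Let $M^\circ$ be the best allocation of $\mathcal M^\circ$ in hindsight. Thompson sampling draws $M_t$ from the posterior law of $M^\circ$.

Fix $t$ and $k$, and condition on the history. Let $p$ be the law of $M^\circ_k$, and define
$$f_z=\mathbb E[F_{tk}\mid M^\circ_k=z],\qquad\bar f=\sum_zp(z)f_z,\qquad\Delta(z)=f_z(z)-\bar f(z).$$
The expected regret due to task $k$ in this round is $\sum_zp(z)\Delta(z)$. Let
$$I_{tk}=\sum_{z,z'}p(z)p(z')\big(f_z(z')-\bar f(z')\big)^2.$$
By Pinsker's inequality, $2I_{tk}$ is at most the conditional mutual information between $M_k^\circ$ and $(M_t,Y_t)$. The chain rule gives
$$\sum_t\mathbb E[2I_{tk}]\le\log|\mathcal G|\le D\Lambda.\tag{2}$$

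Fix $\varepsilon\in(0,1]$ and let $S=\{z:\Delta(z)\ge\varepsilon\}$. Join distinct $z,z'\in S$ by an edge if $|f_z(z')-\bar f(z')|>\kappa$ or $|f_{z'}(z)-\bar f(z)|>\kappa$. By Lemmas 3 and 4, applied in each box, every independent set has size at most $N=(H/\sqrt\varepsilon)^D$.

We now use the weighted Turán theorem [Motzkin and Straus, 1965], whose proof is short. Repeatedly choose a vertex whose closed neighbourhood in the remaining graph has the smallest mass $w_i$, and delete that neighbourhood. The chosen vertices are independent, so there are at most $N$ steps. Every vertex deleted at step $i$ has a closed neighbourhood of mass at least $w_i$. Hence the ordered pairs that are equal or adjacent have mass at least $\sum_iw_i^2\ge p(S)^2/N$.

It follows that $2I_{tk}\ge\kappa^2p(S)^2/N$, that is,
$$p(\Delta\ge\varepsilon)\le4(D+1)\sqrt{2I_{tk}}\,H^{D/2}\varepsilon^{-1-D/4}.$$
Integrating over $\varepsilon\ge\varepsilon_0$ gives
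$$\sum_zp(z)\Delta(z)\le\varepsilon_0+32\sqrt{2I_{tk}}\,(H^2/\varepsilon_0)^{D/4}.$$
Choose $\varepsilon_0=H^2n^{-2/(D+4)}$ and sum over $t$ and $k$. By Cauchy–Schwarz and (2),
$$R_n^{\rm adv}\le K+K\big(H^2+32\sqrt{D\Lambda}\big)n^{\frac{D+2}{D+4}}\le2H^2Kn^{\frac{D+2}{D+4}}.\qquad∎$$

## 5 Regret with Few Resources

This section and the next concern the stochastic setting. Write $\mu(M)=\sum_kF_k(M_k)$ and $V=\sup_{\mathcal M}\mu$. Let $M^\circ$ maximise $\mu$ over $\mathcal M^\circ$, with value $V^\circ\ge V-K/n$.

Every estimate below uses fresh outcomes, with enough samples that its stated accuracy fails with probability at most $e^{-C\Lambda}$. Each algorithm makes at most $n\cdot\mathrm{poly}$ estimates and calls to randomised subroutines. For a large universal $C$ they all succeed with probability at least $1-1/n$. We argue on this event, since its complement adds at most $K$ to the regret. No round has negative regret, so when bounding costs we may let a procedure run past the horizon.

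Theorem 2 already gives the right exponent when $D\le K-1$, but not an efficient algorithm. The algorithm below measures a curve at a few random points and infers its values elsewhere. This leave-one-out idea comes from active learning [Kane et al., 2017].

---
**Algorithm 1** Elimination by Inference

1. Let $X_k$ be the set of $k$th columns of allocations in $\mathcal M^\circ$. Give each $x\in X_k$ a *witness*, which is an allocation in $\mathcal M^\circ$ with $k$th column $x$.
2. For $\varepsilon=\frac12,\frac14,\dots$, while $\varepsilon\ge H^2n^{-2/(D+4)}$, perform Steps 3 and 4.
3. For each task $k$ and each box, let $U$ be the part of $X_k$ in the box, and let $h$ be the function of Lemma 3. Repeat the following $O(D\Lambda)$ times, or until $U$ is empty.
   - Draw $\lceil4N_\varepsilon\rceil$ independent uniform points from $U$. Play their witnesses to estimate $h$ at these points within $\kappa/2$.
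   - Call an admissible function *consistent* if it is within $\kappa/2$ of these estimates.
   - Remove from $U$ every point at which the values of the consistent functions span an interval of length at most $2\varepsilon$. Use its midpoint to estimate $h$, and hence to define $\hat F_k$ there.
4. For each $k$ and $x\in X_k$, maximise $\sum_l\hat F_l(M_l)$ over $M\in\mathcal M^\circ\cap\prod_lX_l$ with $M_k=x$. The maximiser is the new witness. Discard $x$ if there is no such $M$, or if the maximum is more than $2K\varepsilon$ below the overall best.
5. Play any witness for the remaining rounds.
---

**Theorem 5.** *Algorithm 1 has regret at most $\mathrm{poly}\cdot n^{(D+2)/(D+4)}$ and uses $(KLn)^{O(D)}$ operations.*

*Proof.* Consider one repetition of Step 3, and add a further independent uniform point of $U$ to the sample. Call one of these points *exposed* if some admissible function differs from $h$ by at least $\varepsilon$ there, and by at most $\kappa$ at all the other sampled points. Lemma 4, applied once for each sign, shows that at most $2N_\varepsilon$ points are exposed. By symmetry the added point is exposed with probability at most $1/2$.

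If the added point is not removed, then it is exposed, because consistent functions are within $\kappa$ of $h$ on the sample. So the expected size of $U$ at least halves, and after $O(D\Lambda)$ repetitions $U$ is empty except with probability $e^{-C\Lambda}$. Since $h$ is itself consistent, $|\hat F_k-F_k|\le\varepsilon$ on $X_k$.

Step 4 therefore keeps every column of $M^\circ$, and each surviving witness has value at least $V^\circ-4K\varepsilon$. Thus the witnesses played in phase $\varepsilon$ lose at most $8K\varepsilon$ against $V^\circ$. That phase lasts at most $\mathrm{poly}\cdot(H/\sqrt\varepsilon)^D\varepsilon^{-2}$ rounds, so its cost is at most
$$\mathrm{poly}\cdot n^{D/(D+4)}/\varepsilon\le\mathrm{poly}\cdot n^{(D+2)/(D+4)}.$$
There are $O(\Lambda)$ phases, and Step 5 costs at most $8KH^2n^{(D+2)/(D+4)}$.

The intervals in Step 3 are found by linear programming. The variables are a value and a slope in $[-2,1]^D$ at each sampled point and at the point being tested. The constraints are consistency and the pairwise supergradient inequalities. Every solution extends to an admissible function by taking the minimum of the corresponding affine functions. Step 4 is a dynamic program over the $(KLn+1)^D$ possible remaining budgets. ∎

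## 6 Regret with Few Tasks

We now remove $D$ from the exponent. The idea is to guess how the optimal value is divided among the tasks. Given the guess, the problem becomes convex, and an error of $\sqrt\varepsilon$ in the guess costs only order $\varepsilon$ in value.

Fix a level $\theta$ and an accuracy $\varepsilon$ with
$$8K/n\le\varepsilon\le\theta\le K,\qquad V\le\theta+3\varepsilon.\tag{3}$$
Let $\delta=\sqrt\varepsilon/(4K)$. Let $\mathcal A$ be the set of vectors $a\in[0,\infty)^K$ such that $\sum_ka_k=\theta$, every non-zero entry is at least $\delta^2$, and at least $K-1$ entries lie in $\{0,\delta^2,(2\delta)^2,\dots\}\cap[0,1]$. Then
$$|\mathcal A|\le K(5K/\sqrt\varepsilon)^{K-1}.$$
For $a\in\mathcal A$ define
$$\Psi_a(M)=\sum_{k:a_k>0}a_k\log\frac{a_k}{F_k(M_k)}.$$
This function is convex by log-concavity. Since $a\log(a/p)\ge a-p$, it satisfies
$$\Psi_a(M)\ge\theta-\mu(M).\tag{4}$$
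Put $b_k=a_k/(2K)$ and define the target set
$$T_a=\{M\in\mathcal M:\ M\ge\xi/2,\ \ \Psi_a(M)\le0,\ \ F_k(M_k)\ge b_k\text{ for all }k\}.$$

**Lemma 6.** *If $V^\circ\ge\theta+\varepsilon$, then $T_a$ has volume at least $(\xi/(Ln))^{DK}$ for some $a\in\mathcal A$.*

*Proof.* Let $q_k=\theta F_k(M_k^\circ)/V^\circ$, and let $q_j$ be the largest of these. For $k\ne j$, obtain $\sqrt{a_k}$ by rounding $\sqrt{q_k}$ down to a multiple of $\delta$. Choose $a_j$ so that the sum is $\theta$. Then $a_j\ge q_j\ge\theta/K$, so $a\in\mathcal A$, and $a_k\le Kq_k$ for every $k$.

We have $|a_k-q_k|\le2\delta\sqrt{q_k}$ for $k\ne j$, and therefore $|a_j-q_j|\le2\delta(K-1)\sqrt{q_j}$. Using $\log s\le s-1$ and $\sum_ka_k=\sum_kq_k$,
$$\Psi_a(M^\circ)\le\sum_{k:q_k>0}\frac{(a_k-q_k)^2}{q_k}-\theta\log\frac{V^\circ}\theta\le4\delta^2K^2-\frac\varepsilon2=-\frac\varepsilon4.$$
If $(1-\frac1{Ln})M^\circ\le M\le M^\circ$, then $F_k(M_k)\ge(1-1/n)F_k(M_k^\circ)\ge b_k$. Moreover, $\Psi_a(M)\le-\varepsilon/4+2K/n\le0$. All such $M$ lie in $T_a$, and the volume bound follows from $M^\circ\ge\xi$. ∎

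**Searching for a Target**

We use an ellipsoid method that, as in Agarwal et al. [2013], samples poor allocations less often. Call an allocation *good* if its value is at least $\theta-\varepsilon$. A *cut at $M$* is a vector $g$ with $\langle g,Z-M\rangle<0$ for all $Z\in T_a$. A zero cut certifies that $T_a$ is empty. The following two lemmas are proved in the appendices.

**Lemma 7.** *Let $\phi:\mathbb R^\ell\to\mathbb R\cup\{\infty\}$ be convex, with $|\phi|\le B$ on the ball of radius $\rho\le1$ about $v$, and let $\zeta\in(0,1]$. There is an average $g$ of gradients of $\phi$ such that*
$$\phi(z)\ge\phi(v)+\langle g,z-v\rangle-\zeta B\quad\text{for all }z.$$
*From evaluations in the ball with error at most $\zeta^2\rho B/(8\ell)$, one can compute $\hat g$ with $\|\hat g-g\|\le\zeta B$, except with probability $e^{-C\Lambda}$. The number of evaluations is polynomial in $\ell,1/\rho,1/\zeta,\Lambda$, and $B$ need not be known.*

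**Lemma 8.** *Assume (3), and let $a\in\mathcal A$ and $1/\mathrm{poly}\le\gamma\le1/2$. Any $M\in\mathbb R^{D\times K}$ can be queried, at a cost in regret of at most $\mathrm{poly}/\varepsilon$, with one of the following results:*

1. *a certificate that $M$ is good;*
2. *a cut at $M$;*
3. *an estimate of $\Psi_a(M)$ with relative error at most $\gamma$, in which case $\varepsilon/4\le\Psi_a(M)\le K\log(32K)$.*

**Lemma 9.** *Assume (3). There is a search that costs at most $|\mathcal A|\cdot\mathrm{poly}/\varepsilon$ in regret, and either returns a good allocation or certifies that $V^\circ<\theta+\varepsilon$.*

*Proof.* For each $a\in\mathcal A$ we maintain an ellipsoid containing $T_a$, starting from the ball circumscribed about $[0,1]^{DK}$. We describe one iteration in coordinates where the ellipsoid is the unit ball. An iteration ends as soon as any query gives a good allocation or a cut, so suppose that all queries give estimates.

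Let $J=\lceil\log_2(16K\log(32K)/\varepsilon)\rceil+1$. For $1\le j\le J+1$, let $B_j$ be the $\ell_1$-ball about the origin of radius $j/(2DK(J+1))$. Query its vertices, and let $s_j$ be the largest estimate. Every $s_j$ lies in $[\varepsilon/8,2K\log(32K)]$, so $s_{j+1}\le2s_j$ for some $j\le J$. Let $v$ be the vertex attaining this $s_j$. By convexity,
$$\Psi_a\le2s_{j+1}\le4s_j\le6\Psi_a(v)\quad\text{on }B_{j+1}.$$

The set $B_{j+1}$ contains the Euclidean ball about $v$ of radius $\rho=1/(2(DK)^{3/2}(J+1))$. On this ball we also have $\Psi_a(v+w)\ge2\Psi_a(v)-\Psi_a(v-w)\ge-4\Psi_a(v)$. Apply Lemma 7 with $B=6\Psi_a(v)$ and $\zeta=1/20$, using queries with $\gamma=\zeta^2\rho/(8DK)$. Every $z\in T_a$ satisfies $\|z-v\|\le2$, so
$$0\ge\Psi_a(z)\ge\Psi_a(v)+\langle\hat g,z-v\rangle-3\zeta B=\tfrac1{10}\Psi_a(v)+\langle\hat g,z-v\rangle.$$
Thus $\hat g$ is a cut at $v$.

Each iteration therefore finds a good allocation or a cut at a point within $1/(2DK)$ of the centre. After a zero cut we move to the next $a$. Otherwise we use the shallow-cut lemma [Grötschel et al., 1988, §3.3]. It states that in dimension $\ell\ge2$, the part of the unit ball with $\langle g,z\rangle\le\|g\|/(2\ell)$ lies in an explicit ellipsoid whose volume is at most $e^{-c/\ell}$ times that of the ball, with $c>0$ universal.

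After $O((DK)^2\Lambda)$ iterations the volume is below the bound of Lemma 6, and we move to the next $a$. If no good allocation is ever found, Lemma 6 shows that $V^\circ<\theta+\varepsilon$. ∎

---
**Algorithm 2** Search over Shares

1. Set $\underline V=0$ and $\varepsilon=K/4$, and store any allocation.
2. While $\varepsilon\ge25K^2n^{-2/(K+3)}$:
   - Run the search of Lemma 9 with $\theta=\underline V+2\varepsilon$.
   - If it returns an allocation, store it and increase $\underline V$ by $\varepsilon$.
   - Replace $\varepsilon$ by $3\varepsilon/4$.
3. Play the stored allocation for the remaining rounds.
---

**Theorem 10.** *Algorithm 2 has regret at most $\mathrm{poly}\cdot n^{(K+1)/(K+3)}$ and uses $(KDLn)^{O(1)}$ operations.*

*Proof.* By induction and Lemma 9, the stored allocation has value at least $\underline V$, and $V^\circ\le\underline V+4\varepsilon\le K$. Together with $V\le V^\circ+K/n$, this gives (3) at every call.

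There are $O(\Lambda)$ calls. In each one, $|\mathcal A|\le Kn^{(K-1)/(K+3)}$ and $1/\varepsilon\le n^{2/(K+3)}$, which bounds both its regret and its running time. Step 3 costs at most $K+100K^2n^{(K+1)/(K+3)}$. ∎

The upper bound in Theorem 1 follows by using Algorithm 1 when $D\le K-1$ and Algorithm 2 otherwise.

## 7 Lower Bounds

We hide a small bump, as is usual in non-parametric bandits. Log-concavity prevents us from adding one to a flat curve. We therefore add it to a strictly concave curve and cancel the curvature with convex, log-linear ones. All the curves below are in $\mathcal F_1\subseteq\mathcal F_L$.

*Proof of the lower bound in Theorem 1.* Let $c=1/(12m)$ and $J=\lceil2n^{1/(m+4)}\rceil$. Divide $[0,1]^m$ into $J^m$ equal cubes. For the cube with centre $z$ define
$$\beta_z(x)=\frac c{2J^2}\Big(\frac14-J^2\sum_{d\le m}(x_d-z_d)^2\Big)_+^2.$$
This function vanishes outside the cube and has maximum $\varepsilon=c/(32J^2)$. It is continuously differentiable, with $\|\nabla\beta_z\|\le c$ and with $\nabla^2\beta_z\preceq cI$ wherever the Hessian exists. Take
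$$F_d(x)=ce^{x_d}\quad(d\le m),\qquad F_{m+1}(x)=\frac12-c\sum_{d\le m}e^{1-x_d}+\beta_z(x),$$
and let any other curves be zero. The first $m$ curves are in $\mathcal F_1$ because $e^{\lambda-1}\ge\lambda$. The curve $F_{m+1}$ is concave and non-decreasing, with values in $[1/4,1/2]$.

The budget constraint gives $\mu(M)\le\frac12+\beta_z(M_{m+1})$, and the value $\frac12+\varepsilon$ is attained. Let $T_z$ count the rounds in which the first $m$ coordinates of $M_{t,m+1}$ lie in the open cube about $z$. Then $R_n\ge\varepsilon(n-\mathbb E_zT_z)$.

Let $\mathbb E_0$ refer to the instance without a bump. The relative entropy from that instance to instance $z$ is at most $\frac{16}3\varepsilon^2\mathbb E_0T_z$. By Pinsker's inequality, Jensen's inequality and $\sum_zT_z\le n$,
$$\frac1{J^m}\sum_z\mathbb E_zT_z\le\frac n{J^m}+n\varepsilon\sqrt{\frac{8n}{3J^m}}\le\frac{3n}4.\tag{5}$$
Some instance therefore has regret at least $n\varepsilon/4$. Since $J\le3n^{1/(m+4)}$, the claim follows. ∎

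That construction uses one extra task for each direction of curvature. An adversary can achieve the same cancellation within a single task, by averaging over time.

*Proof of the lower bound in Theorem 2.* Define $c,J,\varepsilon,\beta_z$ as above with $m$ replaced by $D$. Form $P=\lfloor K/2\rfloor$ pairs of tasks, give any remaining task the zero curve, and write $u=(Px)\wedge\mathbf 1$.

The second task of each pair has curve $2c\sum_du_d$. The first is assigned a uniformly random centre $z$, independently across pairs. Independently in each round and pair, its curve is
$$\frac12+c\sum_d(4u_d-e^{u_d})+\beta_z(u)$$
with probability $1/2$, and is $e^{u_d}/12$ with probability $1/(2D)$ for each $d$. The displayed curve is concave and non-decreasing, so all of these are in $\mathcal F_1$. The outcomes are distributed as if the first task had the fixed curve
$$\frac14+2c\sum_du_d+\frac12\beta_z(u),$$
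whose values lie in $[1/4,1/2]$.

Summed over tasks, the linear terms are at most $2cPD$. This bound is attained, with every bump at its maximum, by giving the bundles $z/P$ and $(\mathbf 1-z)/P$ to each pair. Against this fixed allocation, the learner loses at least $\varepsilon/2$ for each round and pair in which it misses the hidden cube.

After conditioning on the other centres, (5) applies to each pair. The expected regret is therefore at least $Pn\varepsilon/8$, and some deterministic sequence of curves has regret at least this large. The claim follows from $P\ge K/3$. ∎

## 8 Conclusions and Summary

We found the minimax regret exponents for multi-resource allocation with log-concave success probabilities and bounded returns to scale.

- Increasing returns rule out $\sqrt n$ regret, even with one resource and two tasks.
- In the stochastic setting, the exponent suffers from dimension only when tasks and resources are both numerous.
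- In the adversarial setting every resource affects the exponent, and the regret is linear in the number of tasks.

Several questions remain. We have not optimised the polynomial factors in Theorem 1, and the policy behind Theorem 2 comes from duality and is not efficient. Our algorithms are tuned to the whole class, and we do not show that they recover $\sqrt n$ regret on concave instances. Finally, bounded returns to scale exclude curves that vanish below a positive threshold. It would be interesting to know whether Theorem 1 holds for those under a Lipschitz condition.

## A Proof of Lemma 7

We use the spherical gradient estimator of Flaxman et al. [2005]. Obtaining cuts from smoothed gradients follows Lee et al. [2018].

On the ball of radius $\rho/2$ about $v$, the gradients of $\phi$ have norm at most $4B/\rho$. Let $r=\zeta\rho/4$ and $g=\mathbb E\nabla\phi(v+rU)$, with $U$ uniform in the unit ball. By convexity and Jensen's inequality,
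$$\phi(z)\ge\mathbb E\big[\phi(v+rU)+\langle\nabla\phi(v+rU),z-v-rU\rangle\big]\ge\phi(v)+\langle g,z-v\rangle-\zeta B.$$

By the divergence theorem, $g=(\ell/r)\mathbb E[\phi(v+rS)S]$ with $S$ uniform on the unit sphere. Let $\hat g$ be the corresponding empirical average. The evaluation errors contribute at most $(\ell/r)\zeta^2\rho B/(8\ell)=\zeta B/2$. Hoeffding's inequality in each coordinate bounds the sampling error by $\zeta B/2$ after $O(\ell^3(\Lambda+\log\ell)/(r\zeta)^2)$ samples. ∎

## B Proof of Lemma 8

If $M$ violates one of the linear constraints $M\in\mathcal M$ or $M\ge\xi/2$, that constraint is a cut. Assume that it violates none.

**Testing for starvation.** We can sample $F_k(x)$ at any $x\ge0$ by giving $x\wedge\mathbf 1$ to task $k$ alone, at a cost of at most $K$ per round. Let $a_k>0$. By Chernoff's bound, $O(\Lambda/b_k)$ samples give a test with two answers: *low*, which guarantees $F_k(x)\le b_k/8$, and *high*, which guarantees $F_k(x)\ge b_k/16$. Since $b_k\ge\varepsilon/(32K^3)$, the test costs at most $\mathrm{poly}/\varepsilon$. Apply it at $M_k$ for every $k$ with $a_k>0$.

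**Some task $k$ is low.** Test the points $(1+1/L)^iM_k$ for $i=1,2,\dots$. After $O(L\Lambda)$ steps all coordinates exceed one. If every answer up to that point is low, then $F_k<b_k$ everywhere, and we return the zero cut.

Otherwise let $x$ be the first high point. Each step multiplies $F_k$ by at most $e$, so $b_k/16\le F_k(x)\le b_k/2$. The function
$$\phi(u)=\log\frac{b_k}{F_k(x\odot(\mathbf 1+u/L))}$$
is convex and non-increasing, with $\phi(0)\ge\log2$. For $\|u\|\le1/2$ the denominator lies in $[b_k/32,b_k]$. On this ball $|\phi|\le4$, and $\phi$ can be evaluated within $1/\mathrm{poly}$ at cost $\mathrm{poly}/\varepsilon$.

Apply Lemma 7 with $B=4$ and $\zeta B=\omega=1/(5LD)$. It gives $g\le0$ and an estimate $\hat g$. Put $w=\omega\mathbf 1-\hat g$. Then $0\le w+g\le2\omega\mathbf 1$, and so $w\ge0$.

For $Z\in T_a$, the vector $u(Z)=L(Z_k/x-\mathbf 1)$ satisfies $u(Z)\ge-L\mathbf 1$ and $\phi(u(Z))\le0$. Hence
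$$\langle w,u(Z)\rangle=\langle-g,u(Z)\rangle+\langle w+g,u(Z)\rangle\ge\log2-\omega-2\omega LD>0.$$
On the other hand $u(M)\le0$, so $\langle w,u(M)\rangle\le0$. Since $u$ is affine, this gives a cut at $M$.

**All tasks are high.** Let $G=\theta-\mu(M)$. Start with the smallest $\alpha=2^i\varepsilon$ that is at least $K$, and play $M$ to estimate $G$ within $\alpha/4$.

- If the estimate is at least $\alpha/2$, stop. Then $G\ge\alpha/4$.
- Otherwise $G\le3\alpha/4$. If $\alpha=\varepsilon$, declare $M$ good. If not, halve $\alpha$ and repeat.

Throughout, $G\le2\alpha$. By (3), each round costs at most $G+3\varepsilon\le5\alpha$. Each value of $\alpha$ uses at most $\mathrm{poly}/\alpha^2$ rounds, so the total cost is at most $\mathrm{poly}/\varepsilon$.

Suppose that we stop at $\alpha$. By (4), $\Psi_a(M)\ge G\ge\alpha/4\ge\varepsilon/4$. Since all tasks are high, $\Psi_a(M)\le K\log(32K)$. Play $M$ for a further $\mathrm{poly}/\alpha^2$ rounds to estimate each $F_k(M_k)$ within $\gamma\alpha/(128K^2)$, and clip the estimate from below at $b_k/16$. This again costs at most $\mathrm{poly}/\varepsilon$.

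The map $p\mapsto a_k\log p$ is $32K$-Lipschitz on $[b_k/16,\infty)$. Substituting the estimates into $\Psi_a$ therefore gives an error of at most $\gamma\alpha/4\le\gamma\Psi_a(M)$. ∎
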